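\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\vep}{\varepsilon}
\newcommand{\sV}{\mathbf{V}}
\newcommand{\sW}{\mathbf{W}}
\newcommand{\sX}{\mathbf{X}}
\newcommand{\plimsup}{\mbox{p-}\limsup}
\newcommand{\pliminf}{\mbox{p-}\liminf}

\title{\bf A Short Proof of Han's Joint Source-Channel\\ Coding Theorem: Greedy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:} For a general source with countable alphabet and a general
channel with abstract alphabets, Han gave a sufficient condition and a
necessary condition, in terms of information densities, for transmission with
vanishing average error probability. We give a short proof of this theorem
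under its original hypotheses. The direct part uses no random codebook. Each
source word in turn receives a codeword that is at least as good as average on
the outputs still unclaimed, and all losses to earlier words are charged to one
set of small probability. The channel input may depend on the source, and
Han's finite-length bounds are obtained with the same constants, so his
$\vep$-transmissibility theorems follow too. The converse part is the
Verd\'u--Han argument, which uses the same identity in the opposite direction.
We also recover the separation forms of the theorem, and show that Han's
domination condition is equivalent to the product-form condition of Vembu,
Verd\'u and Steinberg as he states it, a point that he left open.

\section{Introduction}

In {\em joint source-channel coding}, a word emitted by a source $\sV$ is mapped
straight to an input of a channel $\sW$, and the receiver tries to recover the
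word. The basic question is for which pairs $(\sV,\sW)$ the error probability
can be made to vanish as the block length grows.

For stationary memoryless systems, Shannon \cite{shannon} answered it by
comparing entropy with capacity. Dobrushin \cite{dobrushin} and Pinsker
\cite{pinsker} treated information-stable systems. Vembu, Verd\'u and Steinberg
\cite{vvs} showed that this comparison does not decide the question in general,
and introduced {\em domination} conditions in its place. Han \cite{han} (see
also \cite{book}) then proved a {\em Direct theorem} and a {\em Converse
theorem} whose conditions differ only in the sign of a vanishing term. This
pair is the main result of \cite{han} and the subject of the present paper.

The substantial half is the direct part. It extends Feinstein's lemma
\cite{feinstein} to a nonuniform source and an input that may depend on the
source. Han proves it by random coding. So do Tauste Campo et al.\
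\cite{tauste} for their bounds and, for finite alphabets, Elkayam and Feder
\cite{elkayam}. The shortest alternatives we know come from adapting the
stochastic decoder of Yassaee, Aref and Gohari \cite{yassaee}, which is analyzed
by Jensen's inequality, or from the Poisson matching lemma of Li and Anantharam
\cite{li}. These later methods can give sharper bounds than Han's. All of them
set up an ensemble of codes and use its independence properties to compare the
transmitted word with its competitors.

We show that neither the ensemble nor the comparison is needed. The closest
earlier arguments concern channel coding alone: Feinstein's maximal code, and
the sequential construction of Polyanskiy, Poor and Verd\'u
\cite[Theorem 21]{ppv}. From them we take the disjoint threshold sets and the
choice of one codeword at a time by averaging. Both arguments bound, at each
step, the loss due to outputs already claimed. When the input depends on the
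source, this loss can be total at an individual step. Our observation is that
it need not be bounded at any step. If the set claimed so far is enlarged to
the set $U$ claimed {\em at the end}, then the losses average over the source
to the single number $P_Y(U)$, which is small.

Section~\ref{s:def} fixes the notation. Section~\ref{s:lem} proves the two
finite-length bounds, and this is the whole work: the main theorems
(Theorems~\ref{t:direct} and \ref{t:converse}) follow by letting $n\to\infty$.
The remainder is supplementary. The rest of Section~\ref{s:thm} treats the
domination conditions and answers the question in \cite[Remark 4.3]{han}.
Section~\ref{s:eps} covers $\vep$-transmissibility, and Section~\ref{s:sep} the
traditional separation theorems. No result from the coding literature is
assumed, except for four rate formulas used only in Theorem~\ref{t:semi}.

\section{Basic Notation and Definitions}\label{s:def}

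The setting is that of \cite{han}. Logarithms are natural, and $P_Z$ is the
distribution of a random variable $Z$.

\subsection{General Sources}

A {\em general source} is any sequence $\sV=\{V^n\}_{n=1}^\infty$ of random
variables, where $V^n$ takes values in a finite or countably infinite set
$\mathcal V_n$. We discard words of probability zero and put
\[
B_n=\frac1n\log\frac1{P_{V^n}(V^n)} .
\]

\subsection{General Channels}

A {\em general channel} is any sequence $\sW=\{W^n\}_{n=1}^\infty$ of
transition kernels between measurable spaces $\mathcal X_n$ and $\mathcal Y_n$.
An {\em input} $\sX=\{X^n\}_{n=1}^\infty$ may depend on the source in any way.
Its output $Y^n$ is produced by $W^n$, with $V^n\to X^n\to Y^n$ a Markov chain.

As in \cite{han}, the ratio $W^n(y|x)/P_{Y^n}(y)$ stands for a jointly
measurable density $g_n(x,y)\ge0$, and inputs are understood to have one. That
is, for almost every value $x$ of $X^n$,
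\begin{equation}\label{e:density}
W^n(D|x)=\int_D g_n(x,y)\,P_{Y^n}(dy)\qquad\text{for all measurable }D .
\end{equation}
We call such $x$ {\em regular}. The density always exists if $X^n$ takes
countably many values, in particular if $X^n$ is a function of $V^n$. Put
\[
A_n=\frac1n\log g_n(X^n,Y^n)=\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)} .
\]

\subsection{Joint Source-Channel Coding}

An $(n,\vep_n)$ {\em code} consists of an encoder
$\varphi_n:\mathcal V_n\to\mathcal X_n$ and a measurable decoder
$\psi_n:\mathcal Y_n\to\mathcal V_n$ whose average error probability is
\[
\vep_n=\sum_v P_{V^n}(v)\,
W^n\bigl(\{y:\psi_n(y)\ne v\}\,\big|\,\varphi_n(v)\bigr).
\]

\begin{definition}
$\sV$ is {\em transmissible} over $\sW$ if there are $(n,\vep_n)$ codes with
$\vep_n\to0$.
\end{definition}

\begin{definition}
A sequence $\{\gamma_n\}$ is {\em admissible} if $\gamma_n>0$, $\gamma_n\to0$
and $n\gamma_n\to\infty$.
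\end{definition}

\section{Fundamental Lemmas}\label{s:lem}

In the proofs of this section $n$ is fixed and dropped from the notation. We
number the source words $v=1,2,\dots$ and write
\[
t=e^{n\gamma},\qquad z(v,x,y)=P_V(v)\,g(x,y),\qquad
Z=z(V,X,Y)=e^{n(A_n-B_n)} .
\]
For regular $x$, equation (\ref{e:density}) becomes
\begin{equation}\label{e:id}
P_V(v)\,W(D|x)=\int_D z(v,x,y)\,P_Y(dy).
\end{equation}
The direct part applies this identity to sets on which $z$ is large, and the
converse part to sets on which $z$ is small.

\begin{lemma}[Direct bound; {\cite[Lemma 3.1]{han}}]\label{l:direct}
For every $n$, every input $X^n$ and every $\gamma>0$, there is an
$(n,\vep_n)$ code with
\begin{equation}\label{e:direct}
\vep_n\le\Pr\{A_n\le B_n+\gamma\}+e^{-n\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
For $v=1,2,\dots$ in turn, let
\[
D_v(x)=\{y: z(v,x,y)>t\}\setminus(D_1\cup\dots\cup D_{v-1}),
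\]
choose a regular $x_v$ at which $W(D_v(x)|x)$ is at least its mean under
$P_{X|V=v}$, and set $D_v=D_v(x_v)$.\footnote{The function
$x\mapsto W(D_v(x)|x)$ is bounded, and it is measurable because $g$ is jointly
measurable. So it is at least its mean on a set of positive
$P_{X|V=v}$-probability. This set contains regular points because $P_V(v)>0$.}
Encode $v$ as $x_v$. The sets $D_v$ are disjoint; decode to $v$ on $D_v$, and
to the word $1$ outside $U=\bigcup_vD_v$.

Since $D_v(x)\supseteq\{y:z(v,x,y)>t\}\setminus U$, the choice of $x_v$ gives
\begin{equation}\label{e:word}
W(D_v|x_v)\ \ge\ \Pr\{Y\in D_v(X)\mid V=v\}\ \ge\ \Pr\{Z>t,\ Y\notin U\mid V=v\}.
\end{equation}
Averaging over $v$, we get $1-\vep\ge\Pr\{Z>t\}-P_Y(U)$. Finally,
$z(v,x_v,\cdot)>t$ on $D_v$, so (\ref{e:id}) gives $P_Y(D_v)\le P_V(v)/t$.
Summing over $v$ gives $P_Y(U)\le1/t$.
\end{proof}

\begin{remark}
Throughout this proof $Y$ is the output due to the given input $X$, and not to
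the code being built. Thus $P_Y$ never changes, $U$ is a nonrandom set, and
there is no circularity in using $U$ in (\ref{e:word}).
\end{remark}

\begin{remark}[Comparison with earlier proofs]
A random coding proof of (\ref{e:direct}), however tersely written, has four
steps. It builds a joint law for countably many independent codewords. It
identifies the joint law of the output and a competing codeword. It controls
all competitors of the transmitted word, by a union bound over pairs $(v,v')$
or by a substitute such as Jensen's inequality. It then extracts a
deterministic code. Above, one set inclusion replaces the first three steps,
and the fourth is applied to a single codeword. The target error level and the
stopping rule of Feinstein's argument are not needed either.
\end{remark}

\begin{remark}
If $X$ is independent of $V$, then so is $Y$, and (\ref{e:word}) bounds the
error probability of {\em every} word $v$ by $\Pr\{Z\le t\mid V=v\}+1/t$. For a
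uniform source this is Feinstein's lemma in its original maximum-error form,
whereas (\ref{e:direct}) itself bounds only the average.
\end{remark}

\begin{lemma}[Converse bound; {\cite[Lemma 3.2]{han}}]\label{l:converse}
For every $(n,\vep_n)$ code, with input $X^n=\varphi_n(V^n)$, and every
$\gamma>0$,
\begin{equation}\label{e:converse}
\vep_n\ge\Pr\{A_n\le B_n-\gamma\}-e^{-n\gamma}.
\end{equation}
\end{lemma}

\begin{remark}
The proof below is the argument of Verd\'u and Han \cite{vh}, also used in
\cite{han}, written through (\ref{e:id}). We claim no new idea for it.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{l:converse}]
The sets $D_v=\{y:\psi(y)=v,\ z(v,\varphi(v),y)\le1/t\}$ are disjoint. Each
$\varphi(v)$ occurs with positive probability and so is regular. By
(\ref{e:id}),
\[
\Pr\{Z\le1/t\}-\vep\ \le\ \sum_vP_V(v)\,W(D_v|\varphi(v))
\ \le\ \frac1t\sum_vP_Y(D_v)\ \le\ \frac1t .\qedhere
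\]
\end{proof}

\section{Theorems on Transmissibility}\label{s:thm}

From now on $\sV$ and $\sW$ are any source and channel as in
Section~\ref{s:def}. We begin with the main theorems, which carry the same
numbers in \cite{han}.

\begin{theorem}[Direct theorem]\label{t:direct}
If some input $\sX$ and some admissible $\{\gamma_n\}$ satisfy
\begin{equation}\label{e:suff}
\lim_{n\to\infty}\Pr\{A_n\le B_n+\gamma_n\}=0,
\end{equation}
then $\sV$ is transmissible over $\sW$.
\end{theorem}

\begin{proof}
Take $\gamma=\gamma_n$ in (\ref{e:direct}). Both terms on the right tend to $0$.
\end{proof}

\begin{theorem}[Converse theorem]\label{t:converse}
Let $\sV$ be transmissible over $\sW$ by codes with encoders $\varphi_n$, and
let $X^n=\varphi_n(V^n)$. Then every admissible $\{\gamma_n\}$ satisfies
\begin{equation}\label{e:nec}
\lim_{n\to\infty}\Pr\{A_n\le B_n-\gamma_n\}=0 .
\end{equation}
\end{theorem}

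\begin{proof}
By (\ref{e:converse}), the probability is at most $\vep_n+e^{-n\gamma_n}\to0$.
\end{proof}

This completes the proof of the main result. We next pass to the forms in
which a threshold $c_n$ separates the source from the channel. For
$0<\delta<1$, the {\em upper $\delta$-quantile} of $B_n$ is the finite number
$d=\inf\{r:\Pr\{B_n>r\}\le\delta\}$. It satisfies
\begin{equation}\label{e:quantile}
\Pr\{B_n>d\}\le\delta\le\Pr\{B_n\ge d\}.
\end{equation}
The following lemma is Han's conditioning argument, arranged to serve both
signs of $\gamma_n$.

\begin{lemma}\label{l:cond}
Let $\{a_n\}$ be real and $\{\eta_n\}$ admissible. Suppose that
$\alpha_n=\Pr\{A_n\le B_n+a_n\}\to0$ for some input. Then there are numbers
$c_n$ and an input $\tilde\sX$ such that, with $\tilde A_n$ defined from
$\tilde\sX$,
\[
\Pr\{B_n\ge c_n\}+\Pr\{\tilde A_n\le c_n+a_n-2\eta_n\}\to0 .
\]
\end{lemma}

\begin{proof}
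Put $\delta_n=\max(\sqrt{\alpha_n},e^{-n\eta_n})\to0$, and take $n$ so large
that $\delta_n<1$. Let $d_n$ be the upper $\delta_n$-quantile of $B_n$, and let
$\tilde X^n$ have the law of $X^n$ given $E=\{B_n\ge d_n\}$. Since $E$ depends
only on $V^n$, the pair $(\tilde X^n,\tilde Y^n)$ has the law of $(X^n,Y^n)$
given $E$. Hence $k=dP_{\tilde Y^n}/dP_{Y^n}\le1/\delta_n\le e^{n\eta_n}$. On
$\{k>0\}$, where $\tilde Y^n$ lies almost surely, the new input has density
$g_n/k\ge e^{-n\eta_n}g_n$. Therefore
\[
\Pr\{\tilde A_n\le d_n+a_n-\eta_n\}\le\Pr\{A_n\le d_n+a_n\mid E\}
\le\alpha_n/\delta_n\le\delta_n .
\]
Take $c_n=d_n+\eta_n$. Then $\Pr\{B_n\ge c_n\}\le\delta_n$ by
(\ref{e:quantile}).
\end{proof}

\begin{theorem}[Equivalence of sufficient conditions; \cite{han}]
The following are equivalent.
\begin{itemize}
\item[1)] Some input and some admissible $\{\gamma_n\}$ satisfy (\ref{e:suff}).
\item[2)] ({\bf Strict domination}) Some input, some $\{c_n\}$ and some
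admissible $\{\gamma_n\}$ satisfy
$\Pr\{B_n\ge c_n\}+\Pr\{A_n\le c_n+\gamma_n\}\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
For all real $a$ and $c$,
\begin{equation}\label{e:split}
\Pr\{A_n\le B_n+a\}\le\Pr\{B_n\ge c\}+\Pr\{A_n\le c+a\},
\end{equation}
so 2) implies 1). Conversely, Lemma~\ref{l:cond} with $a_n=\gamma_n$ and
$\eta_n=\gamma_n/3$ gives 2) with the admissible sequence $\{\gamma_n/3\}$.
\end{proof}

\begin{theorem}[Equivalence of necessary conditions]\label{t:nec}
The following are equivalent.
\begin{itemize}
\item[1)] For every admissible $\{\gamma_n\}$, some input satisfies
(\ref{e:nec}).
\item[2)] ({\bf Domination}) For every admissible $\{\gamma_n\}$, some input
and some $\{c_n\}$ satisfy
$\Pr\{B_n\ge c_n\}+\Pr\{A_n\le c_n-\gamma_n\}\to0$.
\item[3)] ({\bf Product form}) For every admissible $\{\gamma_n\}$ and every
real sequence $\{d_n\}$, some input satisfies
$\Pr\{B_n\ge d_n\}\cdot\Pr\{A_n\le d_n-\gamma_n\}\to0$.
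\end{itemize}
\end{theorem}

\begin{remark}
The equivalence of 1) and 2) is \cite[Theorem 4.4]{han}. Condition 3) is the
condition of Vembu, Verd\'u and Steinberg as stated in \cite[Remark 4.3]{han}.
That remark proves 2) $\Rightarrow$ 3) and leaves the reverse implication open.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
1) $\Rightarrow$ 2): Apply 1) to $\{\gamma_n/3\}$, and then Lemma~\ref{l:cond}
with $a_n=-\gamma_n/3$ and $\eta_n=\gamma_n/3$.

2) $\Rightarrow$ 1): Use (\ref{e:split}).

2) $\Rightarrow$ 3): Take the input and $\{c_n\}$ from 2). If $d_n\ge c_n$, the
first factor in 3) is at most the first term in 2). Otherwise the second factor
is at most the second term.

3) $\Rightarrow$ 2): Fix an admissible $\{\gamma_n\}$ and put
\[
G_n(d)=\inf_{X^n}\Pr\{A_n\le d-\gamma_n/2\},\qquad
\beta_n=\sup_d\,\Pr\{B_n\ge d\}\,G_n(d).
\]
Apply 3) to $\{\gamma_n/2\}$ and to points that attain these suprema to within
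$1/n$. This shows that $\beta_n\to0$. Put $\delta_n=\sqrt{\beta_n}+1/n$ and, for
large $n$, let $d_n$ be the upper $\delta_n$-quantile of $B_n$. Then
$G_n(d_n)\le\beta_n/\delta_n<\delta_n$, so some $X^n$ has
$\Pr\{A_n\le d_n-\gamma_n/2\}<\delta_n$. With $c_n=d_n+\gamma_n/2$, both terms
in 2) are at most $\delta_n\to0$.
\end{proof}

\section{$\vep$-Transmissibility Theorem}\label{s:eps}

Let $0\le\vep<1$. The source $\sV$ is {\em $\vep$-transmissible} over $\sW$ if
there are $(n,\vep_n)$ codes with $\limsup_n\vep_n\le\vep$. The bounds of
Section~\ref{s:lem} also give Theorems 5.1 and 5.2 of \cite{han}.

\begin{theorem}[$\vep$-Direct theorem]
If some input and some admissible $\{\gamma_n\}$ satisfy
$\limsup_n\Pr\{A_n\le B_n+\gamma_n\}\le\vep$, then $\sV$ is
$\vep$-transmissible over $\sW$.
\end{theorem}

\begin{theorem}[$\vep$-Converse theorem]
Let $\sV$ be $\vep$-transmissible over $\sW$ by codes with encoders
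$\varphi_n$, and let $X^n=\varphi_n(V^n)$. Then every admissible $\{\gamma_n\}$
satisfies $\limsup_n\Pr\{A_n\le B_n-\gamma_n\}\le\vep$.
\end{theorem}

\begin{proof}[Proof of both theorems]
Put $\gamma=\gamma_n$ in (\ref{e:direct}) and (\ref{e:converse}), respectively,
and take upper limits.
\end{proof}

\section{Separation Theorems of the Traditional Type}\label{s:sep}

A {\em source code} of size $M_n$ is a set $T_n$ of at most $M_n$ words, and its
error probability is $\Pr\{V^n\notin T_n\}$. A {\em channel code} of size $M_n$
is a code for $M_n$ equiprobable messages. Write $r_n=\frac1n\log M_n$.

The minimum source coding rate $R_f(\sV)$ is the infimum of $\limsup_nr_n$ over
sequences of source codes whose error probabilities tend to $0$. The capacity
$C(\sW)$ is the supremum of $\liminf_nr_n$ over such sequences of channel
codes. The {\em optimistic} quantities $\underline R_f(\sV)$ and
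$\overline C(\sW)$ are defined in the same way, except that the error
probabilities need only tend to $0$ along a subsequence.

Han deduces the next theorem from the domination conditions and
information-spectrum formulas for these four quantities. The standard
expurgation argument is enough. Operational proofs of separation in a
rate-distortion setting were given by Agarwal, Sahai and Mitter \cite{agarwal}.

\begin{theorem}[{\cite[Theorem 6.6]{han}}]\label{t:sep}
\mbox{}
\begin{itemize}
\item[1)] If $R_f(\sV)<C(\sW)$, then $\sV$ is transmissible over $\sW$ by
separate source and channel coding.
\item[2)] If $\sV$ is transmissible over $\sW$, then
$\underline R_f(\sV)\le C(\sW)$ and $R_f(\sV)\le\overline C(\sW)$.
\end{itemize}
\end{theorem}

\begin{proof}
1) There are source codes $T_n$ and channel codes, both with vanishing error
probability, such that for large $n$ the channel code has at least $2|T_n|$
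messages. At least half of these have error probability at most twice the
average. Assign the words of $T_n$ to distinct messages of this kind.

2) Take $(n,\vep_n)$ codes with $\vep_n\to0$, and put
$\delta_n=\sqrt{\vep_n}+1/n$. By Markov's inequality, the words with
conditional error probability above $\delta_n$ have total probability less than
$\delta_n$. So, for large $n$, the other words include a finite nonempty set
$T_n$ with $\Pr\{V^n\notin T_n\}<\delta_n$. This set is a source code, and the
given code restricted to it is a channel code. Both have rate
$r_n=\frac1n\log|T_n|$ and error probability at most $\delta_n$. We claim that
\[
\underline R_f(\sV)\le\liminf_nr_n\le C(\sW),\qquad
R_f(\sV)\le\limsup_nr_n\le\overline C(\sW).
\]
The inequalities involving $C$ and $R_f$ hold by definition. For
$\underline R_f$, keep the source codes along a subsequence attaining
$\liminf_nr_n$, and use codes of size $1$ elsewhere. For $\overline C$, keep the
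channel codes along a subsequence attaining $\limsup_nr_n$, and use arbitrary
codes of size $\lceil e^{n^2}\rceil$ elsewhere.
\end{proof}

For the last statement, recall the notation
\begin{align*}
\plimsup_nB_n&=\inf\{R:\Pr\{B_n>R\}\to0\},\\
\pliminf_nA_n&=\sup\{R:\Pr\{A_n<R\}\to0\}.
\end{align*}
We use the following formulas, valid for all general sources and channels. The
first is from \cite{hv}, the second from \cite{vh}, and the last two from
\cite{chen}.
\begin{align*}
R_f(\sV)&=\plimsup_nB_n,\\
C(\sW)&=\sup_{\sX}\ \pliminf_nA_n,\\
\underline R_f(\sV)&=\inf\{R:\liminf_n\Pr\{B_n\ge R\}=0\},\\
\overline C(\sW)&=\sup_{\sX}\ \sup\{R:\liminf_n\Pr\{A_n\le R\}=0\}.
\end{align*}

\begin{definition}
The source has the {\em semi-strong converse property} if $\plimsup B_n$ takes
the same value along every subsequence. The channel has this property if, for
every input and every subsequence, $\pliminf A_n$ along that subsequence is at
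most $\sup_{\sX}\pliminf_nA_n$.
\end{definition}

\begin{theorem}[{\cite[Theorem 6.7]{han}}]\label{t:semi}
Suppose that $\sV$ or $\sW$ has the semi-strong converse property. Then
$R_f(\sV)<C(\sW)$ is sufficient for transmissibility, by separate coding, and
$R_f(\sV)\le C(\sW)$ is necessary.
\end{theorem}

\begin{proof}
Suppose that the source has the property. If $R>\underline R_f(\sV)$, then
$\Pr\{B_n\ge R\}\to0$ along a subsequence, whence $R_f(\sV)\le R$. Thus
$R_f(\sV)\le\underline R_f(\sV)$.

Suppose that the channel has the property. If $R<\overline C(\sW)$, then
$\Pr\{A_n\le R\}\to0$ along a subsequence for some input, whence $R\le C(\sW)$.
Thus $\overline C(\sW)\le C(\sW)$.

In either case Theorem~\ref{t:sep} gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{shannon} C. E. Shannon, ``A mathematical theory of communication,''
{\em Bell System Technical Journal}, vol.~27, pp.~379--423, 623--656, 1948.

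\bibitem{feinstein} A. Feinstein, ``A new basic theorem of information
theory,'' {\em IRE Trans. PGIT}, vol.~4, pp.~2--22, 1954.

\bibitem{dobrushin} R. L. Dobrushin, ``A general formulation of the fundamental
Shannon theorem in information theory,'' 1959; English translation in
{\em American Mathematical Society Translations}, Series 2, vol.~33,
pp.~323--438, 1963.

\bibitem{pinsker} M. S. Pinsker, {\em Information and Information Stability of
Random Variables and Processes}, Holden-Day, San Francisco, 1964.

\bibitem{hv} T. S. Han and S. Verd\'u, ``Approximation theory of output
statistics,'' {\em IEEE Transactions on Information Theory}, vol.~39, no.~3,
pp.~752--772, 1993.

\bibitem{vh} S. Verd\'u and T. S. Han, ``A general formula for channel
capacity,'' {\em IEEE Transactions on Information Theory}, vol.~40, no.~4,
pp.~1147--1157, 1994.

\bibitem{vvs} S. Vembu, S. Verd\'u and Y. Steinberg, ``The source-channel
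separation theorem revisited,'' {\em IEEE Transactions on Information Theory},
vol.~41, no.~1, pp.~44--54, 1995.

\bibitem{chen} P.-N. Chen and F. Alajaji, ``Optimistic Shannon coding theorems
for arbitrary single-user systems,'' {\em IEEE Transactions on Information
Theory}, vol.~45, pp.~2623--2629, 1999.

\bibitem{book} T. S. Han, {\em Information-Spectrum Methods in Information
Theory}, Springer, 2003.

\bibitem{han} T. S. Han, ``Joint source-channel coding revisited:
Information-spectrum approach,'' arXiv:0712.2959, 2007. An earlier version is
arXiv:math/0005058.

\bibitem{agarwal} M. Agarwal, A. Sahai and S. Mitter, ``Equivalence
perspectives in communication, source-channel connections and universal
source-channel separation,'' arXiv:0911.3872, 2009.

\bibitem{ppv} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate
in the finite blocklength regime,'' {\em IEEE Transactions on Information
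Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{tauste} A. Tauste Campo, G. Vazquez-Vilar, A. Guill\'en i F\`abregas
and A. Martinez, ``Random-coding joint source-channel bounds,'' in {\em Proc.
IEEE International Symposium on Information Theory}, 2011.

\bibitem{yassaee} M. H. Yassaee, M. R. Aref and A. Gohari, ``A technique for
deriving one-shot achievability results in network information theory,''
arXiv:1303.0696, 2013.

\bibitem{li} C. T. Li and V. Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{elkayam} N. Elkayam and M. Feder, ``One-shot information theory via
the pairwise error probability: Lossy, joint source-channel, erasure, and
multiuser coding,'' arXiv:2608.15169, 2026.

\end{thebibliography}
\end{document}
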